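# High-SINR Feasibility of Performance-Guaranteed Power Minimization in Generic MIMO Networks: The Exact Threshold and the Power Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Signal-to-interference-plus-noise-ratio (SINR)-guaranteed power minimization (SGPM) with jointly optimized linear precoders and combiners is studied for multicell multiuser multiple-input multiple-output (MIMO) networks with generic channels, without time sharing or symbol extension. For all sufficiently large per-user SINR targets, the minimum power is determined within a channel-dependent constant factor by a formula involving only the targets and the numbers of antennas and users. For $L\ge2$ cells with $K$ users each, $N$ antennas per base station and $M$ per user, a closed-form necessary and sufficient condition for every target to be feasible is derived. Up to a bounded rounding term, it reads $K\le N$ and $LK\le M+N+\sqrt{2(M-1)(N-K)}$, whereas interference alignment requires $LK\le M+N-1$. Under this condition, the minimum power for a common target $\xi$ grows as $\xi^e$ for an integer $e\le L+11$, which is given explicitly when $K=1$. Finally, networks are exhibited in which, for almost every channel, the forward-backward optimality conditions hold at designs that are suboptimal by an arbitrarily high power of $\xi$.**

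***Index Terms*—MIMO network, performance-guaranteed power minimization, feasibility, improper network, forward-backward (FB) iteration.**

## I. Introduction

Dense cellular networks are limited by interference, and a standard way of protecting their users is to minimize the transmit power subject to an SINR target for each user. With fixed combiners, this SGPM problem can be solved by convex optimization [2], [3]. With jointly designed precoders and combiners, even its feasibility is NP-hard to decide in the worst case [4]. The available algorithms alternate between the two sets of filters [5], [6] and converge to stationary points. These guarantees presuppose a feasible starting point and do not bound the distance to the optimum.

Xiong, Kim, Love, and Perrins [1] addressed feasibility and optimality for multicell multiuser networks. They gave a sufficient feasibility test based on diagonal dominance, and observed that it fails more often in dense, improper networks. They also stated that a design solving both a forward and a backward subproblem solves the joint problem. Their test, however, concerns particular filters. It leaves open which networks can meet demanding targets with the best filters, and how much power this takes.

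Two special cases are understood. For one cell with single-antenna users, the feasible region is known completely [7]. In a multicell network, every target is feasible if all interference can be zero-forced. The solvability of this interference alignment problem has been studied extensively [8]–[12]. For a symmetric network with one stream per user and $K\le N$, it is equivalent to the properness condition $LK\le M+N-1$ [12].

Properness, however, is not necessary for meeting every target. Consider four $2\times2$ links, an improper network, with channel $\mathbf H_{k,j}$ from transmitter $j$ to receiver $k$. Let $\mathbf v_1$ be an eigenvector of $\mathbf H_{4,1}^{-1}\mathbf H_{4,2}\mathbf H_{3,2}^{-1}\mathbf H_{3,1}$, and let $\mathbf v_2=\mathbf H_{3,2}^{-1}\mathbf H_{3,1}\mathbf v_1$. Receivers 3 and 4 can then null both links 1 and 2. Transmitters 3 and 4 avoid each other's receiver, and receivers 1 and 2 null each other's transmitter. Links 3 and 4 are free of interference and reach SINR $\xi$ with power of order $\xi$. Links 1 and 2 overcome their interference with power of order $\xi^2$.

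In this paper, we prove that for almost every channel such one-directional nulling is optimal at high targets, within a constant factor in power (Theorem 1). We then determine exactly which symmetric networks can meet every target (Theorem 2). For an interference channel with $N$ antennas at each node, the limit is $(2+\sqrt2)N-O(1)$ links, compared with $2N-1$ for alignment. We also find the exact power exponent of every symmetric interference channel (Theorem 3). As a consequence, the conditions of [1] are not sufficient for optimality, even for generic channels (Theorem 4). For per-stream targets, we give a necessary condition and, under a divisibility assumption, a sufficient one that differs from it by three users (Theorem 5).

Several ingredients have precedents. Two power levels yield half a degree of freedom in overloaded multicast beamforming [13]. Paths and cycles govern power control when interference is treated as noise [14], and one-directional alignment appears in [15], where decoded messages are shared between cells. Our Jacobian argument follows [9]–[12]; the corresponding geometry for flags of subspaces is treated in [16] and the references there. Our converse is analogous to the degeneration argument that separates the subrank of a tensor from its border subrank [17]. To our knowledge, the power formula, the threshold, and the generic suboptimality result are new.

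Section II gives the model and the tools. Sections III and IV treat the minimum power and the feasibility threshold. Section V examines the FB conditions, Section VI discusses practical aspects, and Section VII concludes.

*Notation:* Vectors and matrices are bold, and $\mathbf A^*$ is the conjugate transpose. We write $f\asymp g$ if $f/g$ lies between two positive constants for all large targets. Constants $c,C>0$ may depend on the channel and may change from line to line. "Almost every" refers to Lebesgue measure, so it covers all fading laws with a joint density.

## II. System Model and Preliminaries

### A. System Model

The network has $L$ cells. Cell $i$ has a base station (BS) with $N_i$ antennas and a set $\mathcal K_i$ of $K_i$ users, and $n=\sum_iK_i$. User $k$ has $M_k$ antennas and belongs to cell $\ell(k)$. Its channel from BS $i$ is $\mathbf H_{k,i}\in\mathbb C^{M_k\times N_i}$, and $\mathbf H$ collects all channels. The noise variance is normalized to one.

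As in [1], user $k$ has a precoder $\mathbf W_k$, which includes the power, and a combiner $\mathbf U_k$. Both have $d$ columns and rank $d$, where $d$ does not exceed any antenna number. The SINR is

$$\gamma_k=\frac{\|\mathbf U_k^*\mathbf H_{k,\ell(k)}\mathbf W_k\|_F^2}{\sum_{j\ne k}\|\mathbf U_k^*\mathbf H_{k,\ell(j)}\mathbf W_j\|_F^2+\|\mathbf U_k\|_F^2}.$$

For positive targets $\boldsymbol\xi=(\xi_k)$, the SGPM problem is

$$P^\star(\boldsymbol\xi)=\inf\Big\{\sum_k\|\mathbf W_k\|_F^2:\ \gamma_k\ge\xi_k,\ \forall k\Big\},\tag{1}$$

with $P^\star=\infty$ if the targets are infeasible.

**Lemma 1:** The value of (1) does not depend on $d$.

*Proof:* The numerator and denominator of $\gamma_k$ are sums over the columns of $\mathbf U_k$, so some column $\mathbf u_k$ alone attains at least $\gamma_k$. Next, multiply each $\mathbf W_k$ on the right by the unit vector along $\mathbf W_k^*\mathbf H_{k,\ell(k)}^*\mathbf u_k$. This preserves the signal and increases neither interference nor power.

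Conversely, scaling all precoders of a feasible single-stream design by $1+\epsilon$ makes every constraint strict. Sufficiently small extra columns then restore rank $d$. ∎

We therefore take $d=1$ until Section VI. For filters $\{\mathbf u_k\}$ and $\{\mathbf v_j\}$, we write $g_{kj}=\mathbf u_k^*\mathbf H_{k,\ell(j)}\mathbf v_j$.

### B. Nulling Patterns

**Definition 1 (Pattern):** A pattern consists of a ranking $s:\mathcal K_i\to\{1,\dots,K_i\}$ of the users in each cell, and integers $0\le r_{k,i}\le K_i$ with $r_{k,\ell(k)}=s(k)-1$. User $k$ nulls the first $r_{k,i}$ users of cell $i$, so the nulled pairs are

$$\mathcal Z=\{(k,j):s(j)\le r_{k,\ell(j)}\}.$$

A *solution* consists of nonzero combiners, and precoders that are linearly independent within each cell, such that $g_{kj}=0$ on $\mathcal Z$. The *residual graph* has an arc $j\to k$ whenever $\ell(j)\ne\ell(k)$ and $(k,j)\notin\mathcal Z$.

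**Definition 2 (Admissible Pattern):** A pattern is admissible if $K_i\le N_i$ for all $i$ and the pairs in $\mathcal Z$ can be given distinct *slots*. The pair $(k,j)$ may use one of the $M_k-1$ slots of combiner $k$, or a precoder slot $(j,t)$ with $r_{k,\ell(j)}<t\le N_{\ell(j)}$.

Admissibility is a bipartite matching condition that does not involve $\mathbf H$. It has two useful properties.

- **(A1)** Lowering $r_{k,i}$ for $i\ne\ell(k)$ preserves admissibility, since it removes pairs and widens the choice of slots.
- **(A2)** Let $K_i\le N_i$ for all $i$. Suppose each inter-cell pair $(k,j)\in\mathcal Z$ can be assigned to combiner $k$ or to precoder $j$, so that they receive at most $M_k-1$ and $N_{\ell(j)}-K_{\ell(j)}$ pairs, respectively. Then the pattern is admissible, because each intra-cell pair $(k,j)$ can use the slot $(j,s(k))$. If all $K_i=1$, this condition is also necessary.

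**Lemma 2:** For almost every $\mathbf H$, the following hold.

1. A pattern has a solution if and only if it is admissible. In that case, it has one with $g_{kk}\ne0$ for all $k$.
2. If all $K_i=1$ and an admissible pattern has $|\mathcal Z|=\sum_k(M_k+N_{\ell(k)}-2)$, it has a solution that is isolated up to scaling and has $g_{kj}\neq0$ for all $(k,j)\notin\mathcal Z$.

*Proof:* See Appendix A.

### C. Edge Assignments

Consider a bipartite graph whose combiner vertices have capacity $\mu$ and whose precoder vertices have capacity $\nu$. An edge set is *assignable* if each of its edges can be given to one of its ends without exceeding any capacity. The assignable sets are the independent sets of a transversal matroid [18]. A *circuit* is a minimal edge set that is not assignable.

Fix an assignment of as many edges as possible. A *step* leads from a vertex to the other end of an edge assigned to it. A vertex is *blocked* if every vertex reachable from it by steps, itself included, is filled to capacity. Let $\mathcal T$ and $\mathcal J$ be the blocked combiners and precoders, and let $E(\mathcal T,\mathcal J)$ count the edges between them.

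**Lemma 3:**

1. The number of unassigned edges is $E(\mathcal T,\mathcal J)-\mu|\mathcal T|-\nu|\mathcal J|$.
2. A vertex is blocked if and only if its number of blocked neighbors is at least its capacity.
3. All vertices of a circuit are blocked. Adding an edge with an unblocked end creates no new circuit.
4. Within a circuit, the degree of every vertex exceeds its capacity. A circuit has more than $2\mu$ precoders or more than $2\nu$ combiners.

*Proof:* Capacity can be freed at an unblocked vertex by reassigning the edges along a path of steps. Hence both ends of every unassigned edge are blocked. Edges assigned to a blocked vertex also have both ends blocked, which proves 1).

A blocked vertex is full, and its assigned edges lead to blocked neighbors. An unblocked vertex is assigned all its edges to blocked neighbors. If these filled it, it would be blocked. This proves 2).

Every edge with an unblocked end is assigned to an unblocked vertex. Thus an edge set is assignable whenever its part between $\mathcal T$ and $\mathcal J$ is, and so circuits lie in that part. A new edge with an unblocked end raises the matroid rank, so it belongs to no circuit. This proves 3).

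A vertex whose degree is at most its capacity can take all its edges, so it cannot occur in a circuit. Applying 1) and 3) to the circuit alone gives $|\mathcal T||\mathcal J|>\mu|\mathcal T|+\nu|\mathcal J|$. This is impossible if $|\mathcal J|\le2\mu$ and $|\mathcal T|\le2\nu$, which proves 4). ∎

## III. Minimum Power at High Targets

In this section, the antenna numbers, cell sizes, and targets may all be unequal. Define

$$\Pi(\boldsymbol\xi)=\min_{\text{patterns}}\ \max_{k_1\to\cdots\to k_t}\ \xi_{k_1}\xi_{k_2}\cdots\xi_{k_t}.\tag{2}$$

The minimum is over admissible patterns with an acyclic residual graph, and it is $\infty$ if there is none. The maximum is over the directed paths of that graph, including single vertices.

**Theorem 1:** For almost every $\mathbf H$, there are constants $\xi_0$ and $C$ such that

$$C^{-1}\Pi(\boldsymbol\xi)\le P^\star(\boldsymbol\xi)\le C\,\Pi(\boldsymbol\xi)\qquad\text{whenever }\min_k\xi_k\ge\xi_0.\tag{3}$$

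In particular, every target vector is feasible if and only if some admissible pattern has an acyclic residual graph.

*Proof:* See Appendix B.

The gap in (3) is a fixed number of decibels, however unequal the targets are. The lower bound applies to all linear designs, including those that null nothing exactly. For a common target, the formula simplifies.

**Definition 3 (Layering):** A layering is an ordered partition of the users into nonempty layers, with a ranking in each cell that is consistent with the order of the layers. In its pattern, every user nulls the users of other cells that lie in its own layer or an earlier one.

**Corollary 1:** Let $e$ be the least number of layers in an admissible layering. For almost every $\mathbf H$ and a common target $\xi$, we have $P^\star\asymp\xi^e$. If no admissible layering exists, all sufficiently large $\xi$ are infeasible.

*Proof:* The residual arcs of a layering point to strictly earlier layers. Its residual graph is therefore acyclic, and no path has more vertices than there are layers.

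Conversely, take an admissible acyclic pattern whose longest path has $t$ vertices. Let the layer index of $j$ be the number of vertices in the longest path starting at $j$. Within a cell, the set of out-neighbors grows with $s(j)$, so the ranking is consistent with these $t$ layers. Every arc points to a strictly earlier layer, so this layering nulls only pairs that were already nulled. It is admissible by (A1). Hence $\Pi=\xi^e$. ∎

## IV. Feasibility of Symmetric Networks

We now let $L\ge2$, $K_i=K$, $N_i=N$, and $M_k=M$. Define

$$\mu=M-1,\qquad\nu=N-K,\qquad\delta=LK+1-M-N.$$

Thus $\delta$ is the number of users in excess of the properness bound.

### A. The Exact Threshold

For $K\le N$, let $\rho_1$ and $\rho_2$ be the remainders of $\mu$ and $\nu$ on division by $L-1$, and set

$$\varepsilon=\frac{\rho_1(L-1-\rho_1)+\rho_2(L-1-\rho_2)}{L}.$$

**Theorem 2:** For almost every $\mathbf H$, problem (1) is feasible for every target vector if and only if $K\le N$ and

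$$\delta\le0\qquad\text{or}\qquad\delta^2+\varepsilon\le2(M-1)(N-K).\tag{4}$$

In that case, $P^\star\asymp\xi^e$ for a common target $\xi$, where $e=1$ if $\delta\le0$ and $2\le e\le L+11$ otherwise.

*Proof:* See Appendix C.

**Remark 1:** Let $K\le N$ and $h=\sqrt{2\mu\nu}$. Condition (4) implies $\delta\le h$, and it is implied by $\delta\le h-2$. To verify the latter, assume $1\le\delta\le h-2$. The quantity $\varepsilon$ is at most the sum of the distances of $\mu$ and $\nu$ from the multiples of $L-1$. Since $\mu+\nu+\delta=(L-1)K$, this gives $\varepsilon\le2\min(\mu,\nu)+\delta\le\sqrt2h+\delta$. Hence $\delta^2+\varepsilon\le(h-2)(h-1)+\sqrt2h\le h^2$.

The gain over properness is therefore $\sqrt{2(M-1)(N-K)}$ users, up to a bounded term. It vanishes unless both ends have spare antennas. Note also that the bound on $e$ is independent of $K$, $M$, and $N$.

### B. The Exact Exponent for Interference Channels

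**Theorem 3:** Let $K=1$ and $n=L\ge M+N$. A layering with at least two layers and sizes $n_1,\dots,n_t$, where $n_1\ge M$ and $n_t\ge N$, is admissible if and only if

$$n^2+\sum_{a=1}^tn_a^2\le2n(M+N-1).\tag{5}$$

The exponent $e$ of Corollary 1 is the least $t$ for which such sizes, summing to $n$, satisfy (5). If there are none, no layering is admissible.

*Proof:* See Appendix D.

For $M=N$ large, two layers thus support about $8N/3$ links. This is one third more than alignment supports, at a power of order $\xi^2$.

## V. Suboptimality of the FB Conditions

The forward subproblem of [1] minimizes the downlink power over combiners and powers, with unit-norm precoders fixed. The backward subproblem minimizes the uplink power over precoders and uplink powers, with unit-norm combiners fixed. We call a design *FB-optimal* if its filters solve both subproblems globally. It is stated in [1, Theorem 3] that such a design solves (1). The next theorem shows that this can fail by any polynomial factor.

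**Theorem 4:** For every integer $m\ge1$, there is a symmetric network with $K=d=1$ such that, for almost every $\mathbf H$:

1. $P^\star\asymp\xi^2$ for a common target $\xi$;
2. for every sufficiently large $\xi$, problem (1) has an FB-optimal local minimizer, whose power is $\asymp\xi^{m+2}$.

*Proof:* See Appendix E.

For $m=1$, the network has 13 links with $M=3$ and $N=8$. Since the failure occurs for almost every channel, it is not a consequence of worst-case hardness. The theorem does not assert that a particular initialization converges to these designs.

## VI. Practical Aspects

### A. Per-Stream Targets

Lemma 1 relies on the per-user SINR of [1]. In [5], [6], each of the $d$ streams instead has its own precoding vector, combining vector, and target, and all other streams count as interference. A threshold of the same form governs this model. For $M\ge d$ and $N\ge Kd$, let

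$$\Omega=M+N+\sqrt{2(M-d)(N-Kd)}.$$

**Theorem 5:** In a symmetric network with $L\ge2$, the following hold for almost every $\mathbf H$.

1. If all per-stream targets are feasible, then $M\ge d$, $N\ge Kd$, and $LKd\le\Omega$.
2. If $d$ divides $M$ and $N$, $N\ge Kd$, and $(LK+3)d\le\Omega$, then all per-stream targets are feasible. A common target $\xi$ needs power $O(\xi^{L+11})$.

*Proof:* See Appendix F.

We do not determine the exact per-stream threshold for $d>1$.

### B. Numerical Values

Table I evaluates Theorems 2 and 3 for $8\times8$ links.

**TABLE I. Order of the minimum power for $K=1$ and $M=N=8$.**

| Links | $\le15$ | 16–20 | 21–22 | 23 | 24 | $\ge25$ |
|---|---|---|---|---|---|---|
| $P^\star$ for large $\xi$ | $\xi$ | $\xi^2$ | $\xi^3$ | $\xi^4$ | $\xi^6$ | infeasible |

For $L=7$, $N=64$, and $M=8$, properness allows 10 users per cell, whereas (4) allows 13. The two networks classed as improper in the simulations of [1], where $d=3$, both have $\delta<0$. For them, (1) is almost surely feasible for every target, with $P^\star\asymp\xi$. The infeasibility observed there therefore comes from the test and the initial filters.

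### C. Limitations

The constants in Theorem 1 depend on the channel and are not estimated here, so the results do not locate the feasible region at moderate targets. We prove that the required filters exist but do not give an efficient algorithm for finding them. Finally, when $e\ge2$ the common rate grows only as $e^{-1}\log P$. Time sharing, which (1) excludes, may then be preferable.

## VII. Conclusions

For generic channels and high targets, the joint SGPM problem reduces, within a constant factor in power, to a finite matching problem. In symmetric networks, properness marks the end of linear power growth. Arbitrary targets remain feasible up to the larger threshold (4), at a power that grows as an integer power of the target. Between the two thresholds, FB-optimal designs can have the wrong exponent, so an algorithm operating there must also select the right layering of the users.

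## Appendix A: Proof of Lemma 2

If some $K_i>N_i$, no pattern is admissible or has a solution. Otherwise, fix one of the finitely many patterns.

*1) Reduction to a Jacobian:* The nulling equations depend only on the lines spanned by the rows $\mathbf u_k^*$ and on the flags formed by the subspaces $\mathrm{span}\{\mathbf v_j:j\in\mathcal K_i,\ s(j)\le r\}$. Let $\mathcal X$ be the corresponding product of projective spaces and flag varieties. For each $x\in\mathcal X$, the equations are $|\mathcal Z|$ independent linear conditions on $\mathbf H$. The set $\mathcal I$ of pairs $(\mathbf H,x)$ satisfying them is therefore a vector bundle over $\mathcal X$, hence smooth and irreducible.

The projection $(\mathbf H,x)\mapsto\mathbf H$ has a surjective differential exactly where the Jacobian of the equations with respect to $x$ has full row rank. If this happens nowhere, the image has measure zero by Sard's theorem. If it happens somewhere, the projection is dominant. By Chevalley's theorem, the image of every nonempty Zariski-open subset of $\mathcal I$ then contains almost every $\mathbf H$.

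*2) Rank of the Jacobian:* After changes of basis, assume that $\mathbf u_k$ is the first coordinate vector and $\mathbf v_j$ is the $s(j)$th. A tangent vector of $\mathcal X$ consists of vectors $\boldsymbol\eta_k\in\mathbb C^{M_k-1}$ and vectors $\boldsymbol\zeta_j$ supported on the coordinates after $s(j)$. Row $(k,j)$ of the Jacobian is

$$\mathbf a_{kj}^T\boldsymbol\eta_k+\mathbf b_{k,\ell(j)}^T\boldsymbol\zeta_j.$$

Here $\mathbf a_{kj}$ is column $s(j)$ of $\mathbf H_{k,\ell(j)}$ without its first entry, and $\mathbf b_{k,i}^T$ is the first row of $\mathbf H_{k,i}$. The equations force the first $r_{k,i}$ entries of $\mathbf b_{k,i}$ to vanish, and all other entries are free. The variables that can occur in row $(k,j)$ are thus exactly its slots. If the Jacobian has full row rank, a nonzero term of a nonzero maximal minor gives distinct slots, so the pattern is admissible.

Conversely, fix distinct slots. If $(k,j)$ uses a combiner slot, let $\mathbf a_{kj}$ be the corresponding coordinate vector. Otherwise, let $\mathbf a_{kj}=\mathbf0$. Each row of the first kind has a variable that occurs in no other row.

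Rows of the second kind with different $j$ involve disjoint variables. For fixed $j$, they are given by vectors $\mathbf b_{k,\ell(j)}$ with distinct $k$. The free entries of these vectors are distinct indeterminates, and the slots select a nonzero term of a maximal minor. Hence they are independent for generic $\{\mathbf b_{k,i}\}$, simultaneously for all $j$. The Jacobian then has full row rank.

*3) Remaining claims:* The conditions $g_{kk}\ne0$ define a nonempty Zariski-open subset of $\mathcal I$, which completes 1). When all $K_i=1$, the same is true of the conditions $g_{kj}\ne0$ for $(k,j)\notin\mathcal Z$. Under the hypothesis of 2), $\dim\mathcal X=|\mathcal Z|$, so the fiber over every regular value is discrete. Sard's theorem completes the proof. ∎

## Appendix B: Proof of Theorem 1

Fix an $\mathbf H$ for which Lemma 2 holds, and normalize $\|\mathbf u_k\|=1$.

*1) Upper bound:* Take an admissible acyclic pattern and a solution with all $g_{kk}\ne0$. In the order of the ranking, $\mathbf G_i=(g_{kj})_{k,j\in\mathcal K_i}$ is upper triangular and invertible. Multiply the precoder matrix of cell $i$ on the right by $\mathbf G_i^{-1}$. This preserves the flags, and hence all the nulls, and makes the intra-cell gain matrix the identity.

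Use the precoders $\sqrt{p_k}\,\mathbf v_k$, where

$$p_k=\xi_k\Big(1+\sum_{j\to k}|g_{kj}|^2p_j\Big).$$

The recursion is well defined because the graph is acyclic, and it meets every target. It expresses $p_k$ as a sum, over paths ending at $k$, of constants times products of targets. Since there are finitely many patterns, $P^\star\le C\Pi$ for all $\boldsymbol\xi$.

*2) Estimates for feasible designs:* Suppose the lower bound fails for every choice of $\xi_0$ and $C$. Then there is a sequence of targets with $\min_k\xi_k\to\infty$, and of feasible designs $\{\mathbf u_k,\mathbf w_k\}$ with finite powers $P$, such that $P/\Pi(\boldsymbol\xi)\to0$. This includes the case $\Pi=\infty$.

Let $S_k=|\mathbf u_k^*\mathbf H_{k,\ell(k)}\mathbf w_k|^2$. Then $\xi_k\le S_k\le CP$, and the interference at user $k$ is at most $S_k/\xi_k$. Rank each cell by decreasing $S_k$, and pass to a subsequence on which the ranking is fixed.

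Let $\mathbf V_i$ have the columns $\mathbf w_j$, $j\in\mathcal K_i$, and let $\mathbf R_i$ have the rows $\mathbf u_k^*\mathbf H_{k,i}$, $k\in\mathcal K_i$. Then

$$\mathbf R_i\mathbf V_i=\mathbf D_i(\mathbf I+\mathbf E_i),$$

where $\mathbf D_i$ is diagonal with entries of modulus $\sqrt{S_k}$, and $\mathbf E_i\to\mathbf0$. Since $\mathbf R_i$ is bounded, $\mathbf V_i$ eventually has rank $K_i$, and its $s(j)$th largest singular value is at least $c\sqrt{S_j}$.

Let $\mathbf q_j$ be the corresponding left singular vector. Every row vector $\mathbf z$ satisfies $\|\mathbf z\mathbf V_i\|^2\ge cS_j|\mathbf z\mathbf q_j|^2$. Taking $\mathbf z=\mathbf u_k^*\mathbf H_{k,i}$ with $i=\ell(j)$ gives

$$|\mathbf u_k^*\mathbf H_{k,\ell(j)}\mathbf q_j|^2\le\begin{cases}CS_k/(\xi_kS_j),&\ell(k)\ne\ell(j),\\ CS_k/S_j,&\ell(k)=\ell(j).\end{cases}\tag{6}$$

*3) A limiting solution:* Pass to a subsequence on which all $\mathbf u_k$ and $\mathbf q_j$ converge, and all ratios $S_j/S_k$ and $\xi_kS_j/S_k$ converge in $[0,\infty]$. For $i\ne\ell(k)$, let $r_{k,i}$ count the users $j\in\mathcal K_i$ with $\xi_kS_j/S_k\to\infty$. These are the first $r_{k,i}$ users of the cell, so we obtain a pattern. By (6), the limiting filters satisfy all its inter-cell equations.

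Divide each cell into groups of consecutive users whose values $S_j$ have bounded ratios. By (6), the intra-cell equation $(k,j)$ holds whenever $j$ lies in an earlier group than $k$. For each group, apply a unitary transformation to its limiting precoders so that its square gain matrix becomes upper triangular. A user outside the group is required to null either all of the group or none of it, so no equation is destroyed. The precoders remain orthonormal within each cell. The pattern therefore has a solution, and it is admissible by Lemma 2.

*4) Contradiction:* Every residual arc $j\to k$ satisfies $\xi_kS_j\le CS_k$ along the subsequence. Multiplying around a cycle would bound a product of targets, so the residual graph is acyclic. Multiplying along a path and using $\xi_{k_1}\le S_{k_1}$ gives

$$\xi_{k_1}\cdots\xi_{k_t}\le CS_{k_t}\le CP.$$

Thus $\Pi\le CP$, contradicting $P/\Pi\to0$. ∎

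## Appendix C: Proof of Theorem 2

By Theorem 1 and Corollary 1, it suffices to study admissible layerings, and $K\le N$ is necessary. Put $\lambda=L-1$, so that $\lambda K=\mu+\nu+\delta$.

*1) One layer:* With one layer, the inter-cell pairs form a $\lambda K$-regular bipartite graph, and only $n(\mu+\nu)$ slots are available to them. Hence $\delta\le0$ is necessary. If $\delta\le0$, decompose the graph into $\lambda K\le\mu+\nu$ perfect matchings. Give at most $\mu$ of them to the combiners and at most $\nu$ to the precoders, and apply (A2). Thus $e=1$ exactly when $\delta\le0$. From now on, let $\delta\ge1$.

*2) A counting identity:* Write $\mu=q_1\lambda+\rho_1$ and $\nu=q_2\lambda+\rho_2$, and set

$$a=\mu+q_1=q_1L+\rho_1,\qquad b=\nu+q_2=q_2L+\rho_2.$$

Since $a\le\mu L/\lambda$ and $b\le\nu L/\lambda$, we have $n-a-b\ge\delta L/\lambda>1$.

Let $\tau(t)$ be the number of unordered inter-cell pairs among $t$ users spread as evenly as possible over the cells. No set of $t$ users has more such pairs. We have $\tau(n)=n\lambda K/2$ and $2\tau(a)=a^2-Lq_1^2-2q_1\rho_1-\rho_1$. Hence

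$$\mu a-\tau(a)=\frac{L\mu^2+\rho_1(\lambda-\rho_1)}{2\lambda},$$

and likewise for $b$. It follows that

$$\Delta\triangleq\tau(n)-\tau(a)-\tau(b)-\mu(n-a)-\nu(n-b)=\frac L{2\lambda}\big(\delta^2+\varepsilon-2\mu\nu\big).\tag{7}$$

Condition (4) is therefore $\Delta\le0$.

*3) Necessity:* By (A1), an admissible layering can be refined to one with singleton layers. Then $r_{k,i}$ is the number of users of cell $i$ before $k$. Consider the pairs $(k,j)$ in which $j$ precedes $k$, $k$ is not among the first $a$ users, and $j$ is not among the last $b$. At least $\tau(n)-\tau(a)-\tau(b)$ of them are inter-cell pairs.

The pairs under consideration can use at most $\mu(n-a)$ combiner slots and $\nu(n-b)$ slots $(j,t)$ with $t>K$. If $(k,j)$ uses a slot $(j,t)$ with $t\le K$, the user $k'$ of rank $t$ in cell $\ell(j)$ does not precede $k$. So $(k',j)$ is an intra-cell pair of the same collection, and distinct slots give distinct such pairs. The number of inter-cell pairs is therefore at most $\mu(n-a)+\nu(n-b)$. This gives $\Delta\le0$.

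*4) Setup for sufficiency:* Let $\Delta\le0$, which forces $\mu,\nu\ge1$. List the users by cycling through the cells. Let $\mathcal A$ be the first $a$ users, $\mathcal B$ the last $b$, and $\mathcal C$ the rest. For every cell $i$,

$$|\mathcal A\setminus\mathcal K_i|\in\{\mu-1,\mu\},\qquad|\mathcal B\setminus\mathcal K_i|\in\{\nu-1,\nu\}.$$

Call an ordering of $\mathcal C$ *good* if its first user $f$ and last user $w$ satisfy $|\mathcal A\setminus\mathcal K_{\ell(f)}|=\mu$ and $|\mathcal B\setminus\mathcal K_{\ell(w)}|=\nu$. The cyclic listing is good. In a good ordering,

$$|(\mathcal A\cup\{f\})\setminus\mathcal K_i|\ge\mu,\qquad|(\mathcal B\cup\{w\})\setminus\mathcal K_i|\ge\nu,\qquad\forall i.\tag{8}$$

Given a good ordering, form a bipartite graph with combiners $\mathcal C\cup\mathcal B$ of capacity $\mu$ and precoders $\mathcal A\cup\mathcal C$ of capacity $\nu$. Join combiner $k$ to precoder $j$ if their cells differ and $j$ precedes $k$ in the sequence $\mathcal A,\mathcal C,\mathcal B$. This graph always has $\tau(n)-\tau(a)-\tau(b)$ edges. We will reorder $\mathcal C$ until it has no circuit.

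*Claim:* If the graph has a circuit, some cell $i$ satisfies $|\mathcal J\setminus\mathcal K_i|<\mu$.

Suppose not. Each combiner in $\mathcal B\cup\{w\}$ is adjacent to all precoders of other cells, so it is blocked by Lemma 3(2). By (8), all precoders are then blocked, and in turn so are all combiners. By Lemma 3(1), the number of unassigned edges is $\Delta\le0$. This contradicts the existence of a circuit and proves the claim.

*5) Removing circuits:* Call a circuit *wide* if it has more than $2\mu$ precoders. Suppose one exists, and let $i$ be as in the claim. By Lemma 3(3), at most $\mu-1$ precoders of any wide circuit lie outside cell $i$. Thus cell $i$ holds a strict majority of them, and at least $\mu+2$. Moreover, no combiner of cell $i$ is blocked, by Lemma 3(2).

The set $\mathcal A\cup\{f\}$ contains at most $q_1+1\le\mu+1$ users of cell $i$. By Lemma 3(4), some user of cell $i$ in $\mathcal C\setminus\{f\}$ is therefore followed by more than $\nu$ users of other cells. Let $j$ be the last such user. Since $|\mathcal B\setminus\mathcal K_i|\le\nu$, its immediate successor $k$ lies in $\mathcal C$. By the choice of $j$, we have $k\notin\mathcal K_i$.

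Swap $j$ and $k$. The first user is unchanged. If $k=w$, then $1+|\mathcal B\setminus\mathcal K_i|>\nu$, so $j$ is a valid last user. The ordering thus remains good. The swap deletes the edge $(k,j)$ and adds the edge $(j,k)$, whose combiner is unblocked. By Lemma 3(3), it creates no new circuit.

Repeat this step while a wide circuit remains. Every remaining circuit was present at the start, so the majority cell $i$ never changes. Each swap moves a user of that cell past a later user of another cell, so the process terminates with no wide circuit.

Now apply the mirror-image procedure, with the order reversed and the roles of combiners and precoders exchanged. It removes all circuits with more than $2\nu$ combiners and creates none. By Lemma 3(4), no circuit remains, so the whole graph is assignable.

*6) Counting layers:* Call a block of consecutive users from one cell a *run*. Take as layers $\mathcal A$, the maximal runs of $\mathcal C$, and $\mathcal B$. The inter-cell pairs of this layering are the edges above, the pairs inside $\mathcal A$, and the pairs inside $\mathcal B$. Give the pairs inside $\mathcal A$ to their combiners, at most $\mu$ each, and those inside $\mathcal B$ to their precoders, at most $\nu$ each. These vertices were not used before, so the layering is admissible by (A2).

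Start step 5 from the ordering that keeps $f$ and $w$ of the cyclic listing and groups $\mathcal C$ by cell into at most $L+1$ runs. In the first procedure, users are moved one at a time, each until exactly $\nu$ users of other cells follow it. Those that have arrived lie in one run, and at most one user is in transit. The outcome is therefore obtained by deleting users and inserting at most two runs, which adds at most four runs. The same holds for the second procedure. Hence $e\le(L+1)+8+2=L+11$. ∎

## Appendix D: Proof of Theorem 3

A layering has $(n^2+\sum_an_a^2)/2-n$ nulled pairs and $n(M+N-2)$ available slots. This makes (5) necessary.

Suppose (5) holds, but a largest assignment leaves an edge unassigned. Lemma 3(1) gives $|\mathcal T||\mathcal J|>\mu|\mathcal T|$, so $|\mathcal J|\ge M$. Each combiner in the last layer is adjacent to every precoder except its own, so it is blocked. Since $n_t\ge N$, all precoders are then blocked. Since $n_1\ge M$, so are all combiners. Lemma 3(1) now contradicts (5). The layering is therefore admissible by (A2).

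It remains to impose $n_1\ge M$ and $n_t\ge N$ on an arbitrary admissible layering without adding layers. Such a layering has at least two layers, because $\delta\ge1$. While $n_1<M$, move a user from the second layer to the first, deleting any layer that becomes empty. All new pairs have their combiner in the first layer. That layer has at most $M$ users, so its combiners can take all their pairs, and admissibility is preserved.

Enlarge the last layer to at least $N$ users in the same way. Since $n\ge M+N$, this never reduces the first layer below $M$. ∎

## Appendix E: Proof of Theorem 4

*1) The network:* Set

$$M=m+2,\quad n=M^2+Mm+\tfrac12m(m+1),\quad b=n-M-m,\quad N=b+2-M.$$

Then $n\ge M+N$ and $M+N-1=b+1$. The layering with the $m+2$ sizes $(M,1,\dots,1,b)$ satisfies (5) with equality, because $(n-b)^2+M^2+m=2n$.

The sizes $(M+m+1,b-1)$ also meet the hypotheses of Theorem 3. For them, (5) reduces to $m+1\le M(M-2)$, which holds. Hence $P^\star\asymp\xi^2$.

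*2) A local minimizer:* Let $x$ denote unit-norm filters modulo phases, and let $P(x)$ be the least power that meets the target with these filters. By Lemma 2(2), the layering with $m+2$ layers has an isolated solution $x_0$ whose gains outside $\mathcal Z$ are nonzero. As in Appendix B-1, $P(x_0)\le C\xi^{m+2}$. Choose a closed ball around $x_0$ that contains no other solution and on which those gains stay bounded away from zero.

Feasible powers satisfy $p_k\ge c\xi$, and $p_k\ge c\xi p_j$ for any $j\neq k$ with $|g_{kj}|$ bounded away from zero. A chain with one user from each layer gives $P(x)\ge c\xi^{m+2}$ throughout the ball.

By compactness, every boundary point has a pair $(k,j)\in\mathcal Z$ with $|g_{kj}|\ge c$. If $j$ lies in an earlier layer than $k$, then both $p_k\ge c\xi p_j$ and $p_j\ge c\xi p_k$, which is impossible for large $\xi$. If they share a layer, the chain can include both, and $P(x)\ge c\xi^{m+3}$.

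The feasible pairs $(x,\mathbf p)$ with $x$ in the ball and total power at most $P(x_0)$ form a compact set. For large $\xi$, the minimum over the ball is therefore attained in its interior. It is a local minimizer of (1), with power $\asymp\xi^{m+2}$.

*3) FB optimality:* At this point, every SINR constraint is tight, since otherwise a power could be lowered. Each $\mathbf u_k$ also maximizes its SINR for the given precoders and powers. Indeed, the SINR is a generalized Rayleigh quotient, whose local maxima are global, so otherwise a small change would create slack. Thus $p_k=I_k(\mathbf p)$, where

$$I_k(\mathbf p)=\min_{\|\mathbf u\|=1}\ \xi\,\frac{1+\sum_{j\ne k}p_j|\mathbf u^*\mathbf H_{k,j}\mathbf v_j|^2}{|\mathbf u^*\mathbf H_{k,k}\mathbf v_k|^2}.$$

We use the standard argument of [19]. Let $\mathbf p'$ be feasible for the same precoders and any combiners, and let $t=\max_kp_k/p_k'$. If $t>1$, a maximizing $k$ satisfies

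$$p_k=I_k(\mathbf p)\le I_k(t\mathbf p')<tI_k(\mathbf p')\le tp'_k=p_k,$$

a contradiction. The forward subproblem is therefore solved globally.

For fixed filters, the downlink constraints read $\mathbf F\mathbf p\ge\mathbf1$, where $F_{kk}=|g_{kk}|^2/\xi$ and $F_{kj}=-|g_{kj}|^2$ for $j\ne k$. The uplink constraints have $\mathbf F^T$ in place of $\mathbf F$. Both are feasible exactly when $\mathbf F$ has a nonnegative inverse [20], and both minimum powers then equal $\mathbf1^T\mathbf F^{-1}\mathbf1$. The same filters thus locally minimize the uplink power, and the preceding argument shows that they solve the backward subproblem globally. ∎

## Appendix F: Proof of Theorem 5

*1) A triangular limit:* Index the $z=LKd$ streams by $j$ and $k$, and take a sequence of designs whose SINRs all tend to infinity. Scale the combiners so that the $z\times z$ gain matrix $\mathbf G=\mathbf U^*\mathbf H\mathbf V$ has unit diagonal. Then $\mathbf G\to\mathbf I$. Here $\mathbf U$ is block diagonal by users and $\mathbf V$ is block diagonal by cells. Both eventually have full column rank, so $M\ge d$ and $N\ge Kd$.

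Take thin singular value decompositions block by block:

$$\mathbf U=\bar{\mathbf U}\,\mathrm{diag}(\alpha_k)\,\mathbf Q_1,\qquad\mathbf V=\bar{\mathbf V}\,\mathrm{diag}(\beta_j)\,\mathbf Q_2.$$

Along a subsequence, $\bar{\mathbf U}$ and $\bar{\mathbf V}$ converge, and $\mathbf Q_1\mathbf G\mathbf Q_2^*$ tends to a unitary matrix $\mathbf Q$ that is block diagonal by cells. With $\bar{\mathbf G}=\bar{\mathbf U}^*\mathbf H\bar{\mathbf V}$, we have $\alpha_k\bar G_{kj}\beta_j\to Q_{kj}$. Relabel the columns within each cell so that all $Q_{kk}\ne0$. Since $\bar{\mathbf G}$ is bounded, $\alpha_k\beta_k\ge c$, and therefore

$$|\bar G_{kj}|\le C\big(|Q_{kj}|+o(1)\big)\beta_k/\beta_j.$$

Pass to a subsequence on which the decreasing order of the $\beta_j$ is fixed and all their ratios converge in $[0,\infty]$. Then $\bar G_{kj}\to0$ if $\beta_k/\beta_j\to0$, and also if this ratio is bounded and the cells differ. Triangularize each group of same-cell streams with comparable $\beta_j$, as in Appendix B-3. We obtain filters, orthonormal at each node, with $g_{kj}=0$ whenever stream $j$ precedes stream $k$.

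*2) Dimension count:* Let $\mu=M-d$ and $\nu=N-Kd$, and take integers $a,b\ge0$ with $a+b\le z$. Call an unordered pair of streams *split* unless both are among the first $a$ or both are among the last $b$.

Each split pair gives one linear equation on $\mathbf H$, and these equations are independent. Together they depend only on the following subspaces, for $a\le t\le z-b$: at each BS, the span of its precoders among the first $t$ streams, and at each user, the span of its combiners among the remaining streams.

The BS flags range over a variety of dimension $\nu(z-b)$ plus the number of same-cell split pairs. The user flags range over one of dimension $\mu(z-a)$ plus the number of same-user split pairs. If the equations outnumber these dimensions, the channels admitting a solution have measure zero. There are finitely many stream orders and choices of $a,b$, so outside a null set

$$\sum_{\text{split pairs}}\chi\le\mu(z-a)+\nu(z-b),\qquad\chi=1-\mathbb 1_{\text{same cell}}-\mathbb 1_{\text{same user}}.$$

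Let $\kappa=1-1/L-1/(LK)$. By the Cauchy–Schwarz inequality, the sum of $\chi$ over the pairs in any set of $t$ streams is at most $(\kappa t^2+t)/2$, with equality for the set of all streams. Hence

$$\kappa(z^2-a^2-b^2)+(z-a-b)\le2\mu(z-a)+2\nu(z-b).\tag{9}$$

Put $\delta'=\kappa z-\mu-\nu=LKd-M-N$. If $\delta'\le0$, there is nothing to prove. Otherwise, $0<\kappa<1$. Let $a,b$ be the integer parts and $f_1,f_2$ the fractional parts of $\mu/\kappa$ and $\nu/\kappa$. Then $z-a-b=\delta'/\kappa+f_1+f_2>0$. Multiplying (9) by $\kappa$ gives

$$\delta'^2-2\mu\nu\le\kappa^2(f_1^2+f_2^2)-\kappa(z-a-b)\le0,$$

which proves 1).

*3) Achievability:* By Remark 1 and Appendix C, the single-stream network with $M/d$ and $N/d$ antennas has an admissible layering with at most $L+11$ layers. By Appendix A, its Jacobian has full row rank at some channel $\mathbf H^0$ with coordinate filters.

In the original network, impose the block equations $\mathbf U_k^*\mathbf H_{k,\ell(j)}\mathbf V_j=\mathbf0$ for the user pairs $(k,j)\in\mathcal Z$, where each filter has $d$ columns. At the channel $\{\mathbf H^0_{k,i}\otimes\mathbf I_d\}$, their Jacobian is a direct sum of $d^2$ copies of the single-stream Jacobian. The argument of Appendix A-1, with all subspace dimensions multiplied by $d$, gives a solution with invertible direct blocks for almost every $\mathbf H$.

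Inverting the block upper triangular gain matrix of each cell removes all intra-cell and inter-stream interference and preserves the nulls. The recursion of Appendix B-1 then meets any targets, with power $O(\xi^{L+11})$ for a common target. ∎

## References

[1] G. Xiong, T. Kim, D. J. Love, and E. Perrins, "Optimality conditions of performance-guaranteed power minimization in MIMO networks: A distributed algorithm and its feasibility," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[2] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, no. 1, 2006.

[3] H. Dahrouj and W. Yu, "Coordinated beamforming for the multicell multi-antenna wireless system," *IEEE Trans. Wireless Commun.*, vol. 9, no. 5, 2010.

[4] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Max-min fairness linear transceiver design for a multi-user MIMO interference channel," *IEEE Trans. Signal Process.*, vol. 61, no. 9, 2013.

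[5] M. Codreanu, A. Tölli, M. Juntti, and M. Latva-aho, "Joint design of Tx-Rx beamformers in MIMO downlink channel," *IEEE Trans. Signal Process.*, vol. 55, no. 9, 2007.

[6] Q. Shi, M. Razaviyayn, M. Hong, and Z.-Q. Luo, "SINR constrained beamforming for a MIMO multi-user downlink system: Algorithms and convergence analysis," *IEEE Trans. Signal Process.*, vol. 64, no. 11, 2016.

[7] R. Hunger and M. Joham, "A complete description of the QoS feasibility region in the vector broadcast channel," *IEEE Trans. Signal Process.*, vol. 58, no. 7, 2010.

[8] C. M. Yetis, T. Gou, S. A. Jafar, and A. H. Kayran, "On feasibility of interference alignment in MIMO interference networks," *IEEE Trans. Signal Process.*, vol. 58, no. 9, 2010.

[9] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo, "On the degrees of freedom achievable through interference alignment in a MIMO interference channel," *IEEE Trans. Signal Process.*, vol. 60, no. 2, 2012.

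[10] G. Bresler, D. Cartwright, and D. Tse, "Feasibility of interference alignment for the MIMO interference channel," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

[11] Ó. González, C. Beltrán, and I. Santamaría, "A feasibility test for linear interference alignment in MIMO channels with constant coefficients," *IEEE Trans. Inf. Theory*, vol. 60, no. 3, 2014.

[12] T. Liu and C. Yang, "On the feasibility of linear interference alignment for MIMO interference broadcast channels with constant coefficients," *IEEE Trans. Signal Process.*, vol. 61, no. 9, 2013.

[13] H. Joudeh and B. Clerckx, "Rate-splitting for max-min fair multigroup multicast beamforming in overloaded systems," *IEEE Trans. Wireless Commun.*, vol. 16, no. 11, 2017.

[14] C. Geng, N. Naderializadeh, A. S. Avestimehr, and S. A. Jafar, "On the optimality of treating interference as noise," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, 2015.

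[15] V. Ntranos, M. A. Maddah-Ali, and G. Caire, "Cellular interference alignment," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, 2015.

[16] J. Fei, "Flag varieties of general quiver representations: Characteristic classes and semi-invariants," arXiv:2607.12458, 2026.

[17] B. Biaggi, C.-Y. Chang, J. Draisma, and F. Rupniewski, "Border subrank via a generalised Hilbert-Mumford criterion," arXiv:2402.10674, 2024.

[18] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[19] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[20] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
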